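# A short proof of the accelerated rate of the cubic Newton method with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Nesterov's $O(1/k^3)$ estimate for the accelerated cubic Newton method on a closed convex set. The method, the assumptions and the constant are those of the original theorem. The proof uses the fact that the cubic model minus the objective is a *convex* function. The Newton step is therefore an exact proximal step, and the one inequality needed for acceleration follows from its optimality condition in a line. Neither the length of the step nor the norm of the new gradient has to be estimated.

**Keywords:** convex optimization, Newton's method, cubic regularization, acceleration, estimating functions, variational inequalities.

## 1 Introduction

**Motivation.** The cubic Newton method of Nesterov and Polyak [10] was accelerated in [7] for problems without constraints. The main result of [8] (Theorem 3 there) treats an arbitrary closed convex feasible set. For a convex objective with $L$-Lipschitz Hessian, it gives

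$$
f(x_k)-f(x^*)\ \le\ \frac{54L\|x_0-x^*\|^3}{k(k+1)(k+2)},\qquad k\ge1. \tag{1.1}
$$

Its proof combines a calculus of regularized support functions with an estimate of these functions in terms of the length of the Newton step.

The argument that has since become standard follows [7], and covers constraints through the composite formulation [4, 1]. For a step from $y$ to $T$, it first establishes a bound

$$
\langle G,y-T\rangle\ \ge\ c\,\|G\|_*^{3/2}, \tag{1.2}
$$

where $G$ is $\nabla f(T)$ plus a suitably chosen normal vector to the feasible set. It then cancels $\|G\|_*^{3/2}$ by Young's inequality (see Lemmas 2.2, 2.3 and Theorem 2.8 in [1]). Recently, Doikov [3] gave a direct proof of the rate $O(1/k^3)$ for a different method. That method needs an upper bound on $\|x_0-x^*\|$ as input, which the method of [8] does not.

In this paper we prove (1.1) with no support functions and no bound of type (1.2). The error of the cubic model is convex, so the Newton step solves *exactly* a proximal problem with this error as its convex penalty.

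The ingredients have precedents. The comparison of Hessians that gives this convexity was used by Nesterov [9, Theorem 1] to show that regularized Taylor models are convex. It is well known that minimizing an upper model is a proximal step (see [2]). Necoara and Lupu [5] study non-accelerated higher-order methods through the error of the model, and assume its convexity in a lemma of their local analysis (Lemma 3.3). The estimating functions and Lemma 1 below come from [7]. The auxiliary point $z$ in our induction is a standard device from first-order methods [6], and also appears in Lemma 3 of [8]. Our contribution is to derive the accelerated rate from convexity of the error, which to our knowledge has not been done before.

**Contents.** Sections 2–4 contain the whole proof of (1.1): two lemmas and one induction. Only Taylor's formula and elementary facts on convex functions are used without proof. Section 5, which is not needed for (1.1), recovers the $O(1/k)$ estimate of [8] for variational inequalities. Section 6 compares the proof with earlier ones.

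**Notation.** As in [8], $E$ is a finite-dimensional real space, $B:E\to E^*$ is self-adjoint and positive definite, and $\|h\|=\langle Bh,h\rangle^{1/2}$. The dual norm is $\|\cdot\|_*$, and operators carry the induced norm. The set $Q\subseteq E$ is closed and convex, possibly unbounded, and $x_0\in Q$.

We put $d(x)=\frac13\|x\|^3$. This function is twice continuously differentiable, with $\nabla d(x)=\|x\|Bx$ and

$$
\langle\nabla^2d(x)h,h\rangle\ =\ \|x\|\,\|h\|^2+\frac{\langle Bx,h\rangle^2}{\|x\|}\ \ge\ \|x\|\,\|h\|^2, \tag{1.3}
$$

where the fraction is read as zero at $x=0$.

## 2 Cubic regularization of affine functions

We need the following form of the uniform convexity of $d$ [7, Lemma 4]. We include the usual proof.

**Lemma 1** *Let $\psi(x)=\ell(x)+\gamma\, d(x-x_0)$, where $\ell$ is affine and $\gamma>0$. If $v$ minimizes $\psi$ on $Q$, then*

$$
\psi(x)\ \ge\ \psi(v)+\tfrac{\gamma}{6}\|x-v\|^3,\qquad x\in Q. \tag{2.1}
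$$

**Proof:**
For any $p,q\in E$,

$$
\langle\nabla d(p)-\nabla d(q),p-q\rangle
=\tfrac12\big(\|p\|+\|q\|\big)\Big[\|p-q\|^2+\big(\|p\|-\|q\|\big)^2\Big]
\ \ge\ \tfrac12\|p-q\|^3 .
$$

(Both sides of the equality expand to $\|p\|^3+\|q\|^3-(\|p\|+\|q\|)\langle Bp,q\rangle$.) Let $h=x-v$ and $t\in(0,1]$, and take $p=v+th-x_0$, $q=v-x_0$. Since $\langle\nabla\psi(v),h\rangle\ge0$, we get

$$
\langle\nabla\psi(v+th),h\rangle\ \ge\ \tfrac{\gamma}{2}t^2\|h\|^3 .
$$

Integrating over $t$ gives (2.1). □

The minimizer $v$ exists because $\psi$ is coercive, and it is unique by (2.1).

## 3 The Newton step as an exact proximal step

Let $f$ be twice differentiable and convex on $Q$. Assume that for some $L>0$

$$
\|\nabla^2f(x)-\nabla^2f(y)\|\ \le\ L\|x-y\|,\qquad x,y\in Q. \tag{3.1}
$$

For $y\in Q$ and $M>0$, the cubic model of $f$ at $y$ is

$$
\hat f_M(y,z)=f(y)+\langle\nabla f(y),z-y\rangle+\tfrac12\langle\nabla^2f(y)(z-y),z-y\rangle+\tfrac M6\|z-y\|^3 .
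$$

The Newton step $T_M(y)$ is the minimizer of this coercive function over $z\in Q$.

**Lemma 2** *Let $M\ge2L$, $y\in Q$ and $T=T_M(y)$. Then*

$$
\langle\nabla f(T),T-z\rangle\ \le\ \tfrac{L+M}{6}\|z-y\|^3,\qquad z\in Q. \tag{3.2}
$$

**Proof:**
Let $\rho(z)=\hat f_M(y,z)-f(z)$ be the error of the model. By Taylor's formula and (3.1),

$$
0\ \le\ \rho(z)\ \le\ \tfrac{L+M}{6}\|z-y\|^3,\qquad z\in Q .
$$

Moreover, $\rho$ is convex on $Q$, since by (3.1) and (1.3)

$$
\nabla^2\rho(z)=\nabla^2f(y)-\nabla^2f(z)+\tfrac M2\nabla^2d(z-y)\ \succeq\ \big(\tfrac M2-L\big)\|z-y\|\,B\ \succeq\ 0 .
$$

The point $T$ minimizes $f+\rho$ on $Q$. Its optimality condition and the convexity of $\rho$ give

$$
\langle\nabla f(T),T-z\rangle\ \le\ \langle\nabla\rho(T),z-T\rangle\ \le\ \rho(z)-\rho(T)\ \le\ \tfrac{L+M}{6}\|z-y\|^3 .
$$

□

## 4 The accelerated method for constrained minimization

Let $f$ be as in Section 3, and let $x^*$ minimize $f$ on $Q$. Put

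$$
\lambda_k=\tfrac{k(k+1)}2,\qquad S_k=\sum_{i=1}^k\lambda_i=\tfrac{k(k+1)(k+2)}6 .
$$

Write $\ell_k(x)=f(x_k)+\langle\nabla f(x_k),x-x_k\rangle$ for the linearization of $f$ at the iterate $x_k$. By convexity, $\ell_k\le f$ on $Q$. The method is as follows.

$$
\boxed{
\begin{array}{l}
\text{Choose } M\ge2L \text{ and set } \gamma=\tfrac92(L+M),\quad \psi_0(x)=\gamma\, d(x-x_0).\\[4pt]
\text{For } k\ge0:\\[2pt]
\quad 1.\ \ v_k=\arg\min_{x\in Q}\psi_k(x),\\[2pt]
\quad 2.\ \ y_k=\tfrac{k}{k+3}x_k+\tfrac{3}{k+3}v_k,\\[2pt]
\quad 3.\ \ x_{k+1}=T_M(y_k),\\[2pt]
\quad 4.\ \ \psi_{k+1}=\psi_k+\lambda_{k+1}\ell_{k+1}.
\end{array}}
\tag{4.1}
$$

For $M=5L$ we have $\gamma=27L$, and (4.1) is exactly method (4.12) of [8]. Indeed, $y_0=v_0=x_0$, so $x_1=T_M(x_0)$. Also, $v_k$ maximizes $\langle s_k,x-x_0\rangle-\gamma\, d(x-x_0)$ on $Q$, where $s_k=-\sum_{i=1}^k\lambda_i\nabla f(x_i)$, and this is its definition in [8].

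**Theorem 1** *The iterates of (4.1) satisfy*

$$
f(x_k)-f(x^*)\ \le\ \frac{9(L+M)\|x_0-x^*\|^3}{k(k+1)(k+2)},\qquad k\ge1. \tag{4.2}
$$

*In particular, (1.1) holds for $M=5L$.*

**Proof:**
We show by induction that

$$
\psi_k(x)\ \ge\ S_kf(x_k)\qquad\text{for all }x\in Q. \tag{4.3}
$$

For $k=0$ this says $\psi_0\ge0$. Assume (4.3) for some $k\ge 0$. Fix $x\in Q$ and put

$$
z=\tfrac{k}{k+3}x_k+\tfrac{3}{k+3}x=\frac{S_kx_k+\lambda_{k+1}x}{S_{k+1}}\ \in Q .
$$

Then $x-v_k=\frac{k+3}{3}(z-y_k)$. Since $S_{k+1}\le\frac16(k+3)^3$, the choice of $\gamma$ gives

$$
\tfrac\gamma6\|x-v_k\|^3=\tfrac{(k+3)^3}{6}\cdot\tfrac{L+M}{6}\|z-y_k\|^3\ \ge\ S_{k+1}\tfrac{L+M}{6}\|z-y_k\|^3 . \tag{4.4}
$$

By (4.3), $\psi_k(v_k)\ge S_kf(x_k)\ge S_k\ell_{k+1}(x_k)$. Hence

$$
\begin{aligned}
\psi_{k+1}(x)\ &\overset{(2.1)}{\ge}\ S_k\ell_{k+1}(x_k)+\lambda_{k+1}\ell_{k+1}(x)+\tfrac\gamma6\|x-v_k\|^3\\
&\overset{(4.4)}{\ge}\ S_{k+1}\Big[\ell_{k+1}(z)+\tfrac{L+M}{6}\|z-y_k\|^3\Big]\\
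&\overset{(3.2)}{\ge}\ S_{k+1}f(x_{k+1}).
\end{aligned}
$$

This proves (4.3). Taking $x=x^*$ and using $\ell_i(x^*)\le f(x^*)$, we obtain

$$
S_kf(x_k)\ \le\ \psi_k(x^*)\ \le\ S_kf(x^*)+\tfrac\gamma3\|x_0-x^*\|^3,
$$

which is (4.2). □

## 5 Variational inequalities

The same kind of induction gives the other global estimate announced in [8], its Theorem 4. Let $g:Q\to E^*$ be monotone, with $L$-Lipschitz Jacobian $g'$. The Newton step $T=T(y)\in Q$ with parameter $M=5L$ is now defined by

$$
\big\langle g(y)+g'(y)(T-y)+\tfrac{5L}2\nabla d(T-y),\ z-T\big\rangle\ \ge\ 0,\qquad z\in Q. \tag{5.1}
$$

The error of this model need not be a gradient, so the proof of Lemma 2 does not apply. We use instead a condensed form of the computation in [8, Theorem 1].

**Lemma 3** *For $y,z\in Q$ and $T=T(y)$ we have $\langle g(T),T-z\rangle\le L\|z-y\|^3$.*

**Proof:**
Let $r=\|T-y\|$ and $t=\|z-y\|$. Write the first argument of the pairing in (5.1) as $g(T)+e$. Taylor's formula gives $\|e-\frac{5L}2rB(T-y)\|_*\le\frac L2r^2$. Thus $\|e\|_*\le3Lr^2$ and $\langle e,T-y\rangle\ge2Lr^3$. By (5.1),

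$$
\langle g(T),T-z\rangle\ \le\ \langle e,z-y\rangle-\langle e,T-y\rangle\ \le\ L(3r^2t-2r^3)\ =\ Lt^3-L(t-r)^2(t+2r)\ \le\ Lt^3 .
$$

□

With weights $a_1=2$ and $a_i=1$ for $i\ge2$, method (5.5) of [8] reads

$$
\boxed{
\begin{array}{l}
\phi_k(x)=6L\,d(x-x_0)+\sum_{i=1}^ka_i\langle g(x_i),x-x_i\rangle,\\[4pt]
v_k=\arg\min_{x\in Q}\phi_k(x),\qquad x_{k+1}=T(v_k),\qquad k\ge0.
\end{array}}
\tag{5.2}
$$

**Theorem 2** *For $k\ge1$, let $\hat x_k=\frac1{k+1}\sum_{i=1}^ka_ix_i$. Then for every $D>0$*

$$
\max\big\{\langle g(x),\hat x_k-x\rangle:\ x\in Q,\ \|x-x_0\|\le D\big\}\ \le\ \frac{2LD^3}{k+1}.
$$

**Proof:**
Since $v_0=x_0$, Lemma 3 shows that $\phi_1\ge0$ on $Q$. If $\phi_k\ge0$ on $Q$ for some $k\ge1$, then Lemmas 1 and 3 give

$$
\phi_{k+1}(x)\ \ge\ \phi_k(v_k)+L\|x-v_k\|^3+\langle g(x_{k+1}),x-x_{k+1}\rangle\ \ge\ 0,\qquad x\in Q .
$$

So every $\phi_k$ is nonnegative on $Q$. By monotonicity of $g$, for $x\in Q$,

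$$
(k+1)\langle g(x),\hat x_k-x\rangle\ \le\ \sum_{i=1}^ka_i\langle g(x_i),x_i-x\rangle\ \le\ 2L\|x-x_0\|^3 .
$$

□

## 6 Discussion

The analysis of the non-accelerated method rests on the elementary bound

$$
f(T)\ \le\ f(z)+\tfrac{L+M}6\|z-y\|^3,\qquad z\in Q,
$$

where $T=T_M(y)$. Lemma 2 says that for $M\ge2L$ this bound remains true, with the same constant, when $f(z)$ is replaced by the linearization of $f$ at $T$. Acceleration needs nothing else from the Newton step.

This accounts for the savings. Compared with [8], the proof of Theorem 1 drops the two lemmas on support functions, the estimates involving the step length, the scalar maximization that combines them, and the separate treatment of the first iteration. Compared with the route through (1.2), it drops the choice of a normal vector, the proof of (1.2), and Young's inequality. The constraints cost nothing, since the proof is word for word the same as for $Q=E$.

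In our notation, Corollary 1 of [8] is inequality (3.2) for $M>L$, with the constant $\frac{2(M+L)^3}{27(M-L)^2}$ in place of $\frac{L+M}{6}$. The two constants agree at $M=5L$. Ours is smaller for $2L\le M<5L$ and larger for $M>5L$. In particular, $M=2L$ in Theorem 1 replaces the factor $54$ in (1.1) by $27$. We do not claim that this factor is the best possible, and a smaller one is known for $Q=E$ [7].

Finally, the proof of Lemma 2 does not depend on the order of the model. Suppose that the $p$-th derivative of $f$ is $L$-Lipschitz, $p\ge2$, and add $\frac{M}{(p+1)!}\|z-y\|^{p+1}$ to the Taylor polynomial of degree $p$. The error then satisfies $\nabla^2\rho(z)\succeq\frac{M-pL}{p!}\|z-y\|^{p-1}B$. For $M\ge pL$, the same line therefore gives $\langle\nabla f(T),T-z\rangle\le\frac{L+M}{(p+1)!}\|z-y\|^{p+1}$.
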